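# THE EXACT ORDER OF THE DISTANCE BETWEEN SYMMETRIZED PRODUCT MEASURES WITH FEW DISTINCT FACTORS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Take probability measures $F_0,\dots,F_m$, $m\ge1$, on any measurable space $(\mathscr X,\mathscr B)$, and two vectors $\mathbf N,\mathbf N'$ of nonnegative integers with the same sum $N\ge1$. Write $\delta_i=N_i'-N_i$ and $\tau=\times F_i^{N_i}-\times F_i^{N_i'}$. Let $*$ denote symmetrization over permutations of the coordinates, and let $\|\nu\|=\sup_C|\nu(C)|$. With $F_ih$ and $\operatorname{Var}_ih$ the mean and variance of a real measurable $h$ under $F_i$, put

$$\varepsilon=\max_{1\le k\le m}\ \sup\Big\{\Big|\sum_i\delta_i(F_ih)^k\Big|\ :\ |h|\le1,\ \sum_i(N_i+N_i')\operatorname{Var}_ih\le1\Big\}.$$

Under no further hypothesis we prove that

$$c_m(1\wedge\varepsilon)\le2\|\tau^*\|\le C_m(1\wedge\varepsilon),\tag{T 1}$$

where the positive constants depend on $m$ alone. If the family is fixed and connected by non-orthogonality, and each $N_i+N_i'$ is at least a fixed positive fraction of $N$, this gives

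$$\|\tau^*\|\asymp1\wedge\max_{1\le k\le m}N^{-k/2}\Big\|\sum_i\delta_iF_i^k\Big\|,\tag{T 2}$$

with constants depending on the family and the fraction. Finally, let $\Lambda_i=(N_i\wedge N_i')+1$ and $d=\max\{\|F_i-F_j\|:\delta_i<0<\delta_j\}$. If $\mathbf N\ne\mathbf N'$ and $d<1$, then

$$\|\tau^*\|^2\le c^*\frac d{1-d}\sum_i\frac{\delta_i^2}{\Lambda_i},\qquad c^*=\max_{y>0}\frac{(1-e^{-y})^2}y=.4072\cdots,\tag{T 3}$$

and no smaller constant serves for all $m$.

**1. Introduction.** Section 2 expresses $\tau^*$ as a polynomial in the $F_i$ and collects facts about the power sums in $\varepsilon$. Section 3 shows that a polynomial of bounded degree in the $F_i$, once multiplied by enough probability factors, has its norm controlled by its values on a certain convex set.

Section 4 contains the main result, Theorem 1. It gives (T 1) and shows that the characteristic function of a single additive statistic detects $\|\tau^*\|$ to within a factor depending on $m$. An example shows that the range $k\le m$ cannot be shortened and that $C_m$ must be unbounded in $m$. We do not compute $c_m$ or $C_m$. Section 5 deduces (T 2) as Theorem 2 and proves (T 3), by a separate argument, as Theorem 3.

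Our starting point is Theorem 3 of Hannan and Huang (1972), which contains their Theorem 1 as the case of two factors and unit differences. It states that

$$\|\tau^*\|^2\le nK(\bar d)\sum\delta_i^2/\Lambda_i,\qquad K(x)=.5012\cdots x(1-x)^{-3/2}.\tag{H}$$

Here $n+1$ factors have $\delta_i\ne0$, and $\bar d\ge d$ is the largest distance between two of them. Their Theorem 4 is a substitute for connected families. Inequality (T 3) removes the factor $n$ from (H), lowers the exponent $3/2$ to $1$, and has the best constant. Both inequalities can nevertheless be of the wrong order: in the example of Section 4 they give $\|\tau^*\|=O(N^{-1/2})$, while the true order is $N^{-m/2}$. Theorem 1 gives the true order in every case. In particular, when $m$ is fixed and the factors and multiplicities vary arbitrarily, $\|\tau^*\|\to0$ if and only if $\varepsilon\to0$.

Among later results, Han and Niles-Weed (2024) prove $\|\tau^*\|^2=O(1/N)$ when one factor is changed within a family of finite $\chi^2$ diameter. Their family may be infinite, a case that Theorem 1 does not cover. Shvets (2026) finds the leading asymptotic constant for two fixed, strictly positive factors on a finite space, with unit differences and proportions bounded away from 0 and 1.

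The two-sided nonasymptotic estimates known to us concern more special comparisons. Ehm (1991) compares a sum of independent Bernoulli variables with the binomial law of the same mean. Smirnov (2026), for Bernoulli factors, and Avital, Kontorovich, Vershynin and Zou (2026), in general, determine the unsymmetrized distance $\|\tau\|$ up to absolute constants. This settles $\|\tau^*\|$ when symmetrization loses nothing, for instance when each product has identical factors. Theorem 1 allows both products to be heterogeneous and is uniform over the space, the factors and the multiplicities.

Several tools are borrowed. The algebraic treatment of convolutions goes back to Le Cam (1960). Expansions in power sums, and the division of a smoothing factor among several small signed factors, appear in the upper bounds of Roos (2010). For parameter moments and Fourier transforms on finite spaces, see also Diakonikolas, Kane and Stewart (2016). Other sources are noted where they are used. The principal new step is the interpolation in Lemma 5, which keeps every truncation error proportional to $\varepsilon$, however large the $\delta_i$ may be.

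**2. Symmetrized products and power sums.** Through Section 4, $C$ denotes a positive constant that depends only on $m$, unless other dependence is shown, and that may change between occurrences.

For a finite signed measure $\nu$ let $\|\nu\|_1=\sup_{|f|\le1}\nu(f)$. This equals $2\|\nu\|$ if $\nu(1)=0$. For symmetric finite signed measures on powers of $\mathscr X$, put $\nu\nu'=(\nu\times\nu')^*$. The product is bilinear, commutative and associative, and

$$\|\nu\nu'\|_1\le\|\nu\|_1\|\nu'\|_1.\tag1$$

Thus each real homogeneous polynomial $p(w_0,\dots,w_m)$ defines a signed measure $p(F)$. In multi-index notation, $\tau^*=F^{\mathbf N}-F^{\mathbf N'}$.

For bounded real measurable $h$ and $\mathbf a\in\mathbb R^{m+1}$, let

$$x(h)=(F_0h,\dots,F_mh),\qquad V_{\mathbf a}(h)=\sum a_i\operatorname{Var}_ih,\qquad V=V_{\mathbf N+\mathbf N'}.$$

Let $\mathscr H=\{h:|h|\le1,\ V(h)\le1\}$, and let $\mathscr K$ be the closure of $\{x(h):h\in\mathscr H\}$. Then $\mathscr K$ is a compact convex subset of $[-1,1]^{m+1}$, symmetric about the origin and containing $\mathbf 1=(1,\dots,1)$. A contraction does not increase variance, so

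$$\varphi\circ h\in\mathscr H\quad\text{if }h\in\mathscr H,\ \varphi(0)=0\text{ and }\varphi\text{ is 1-Lipschitz on }[-1,1].\tag2$$

With $T_k(x)=\sum\delta_ix_i^k$ we have $T_0=0$ and $\varepsilon=\max_{1\le k\le m}\max_{\mathscr K}|T_k|<\infty$.

LEMMA 1. *Let $x,y\in\mathscr K$ and $\varphi\in C^m[-1,1]$. Then*

$$\Big|\sum\delta_j\varphi(x_j)\Big|\le C\varepsilon\max_{1\le k\le m}\sup|\varphi^{(k)}|.\tag3$$

*Also, with $z=(x+\mathrm iy)/2$ and the principal logarithm,*

$$\Big|\sum\delta_j\log(1+z_j)\Big|\le C\varepsilon.\tag4$$

PROOF. Newton's interpolation formula, with repeated nodes allowed, gives

$$\varphi(x_j)=\sum_{k=0}^m\varphi[x_0,\dots,x_k]\prod_{l<k}(x_j-x_l).$$

By the Hermite–Genocchi formula, the $k$th divided difference is bounded by the maximum of $|\varphi^{(k)}|/k!$ on the convex hull of the nodes. Multiply by $\delta_j$ and sum over $j$. The term $k=0$ vanishes. For $k\ge1$, expansion in powers of $x_j$ gives $|\sum_j\delta_j\prod_{l<k}(x_j-x_l)|\le2^k\varepsilon$. This proves (3).

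For $k\le m$ the polynomial $t\mapsto T_k((x+ty)/2)$ is bounded by $\varepsilon$ on $[-1,1]$. Its coefficients are therefore bounded by $C\varepsilon$, and so $|T_k(z)|\le C\varepsilon$. The preceding argument now applies to the nodes $z_j$, which lie in the disc of radius $2^{-1/2}$, and gives (4). ∎

**3. Polynomials; smoothing by probability factors.** For a function $p$ on the set $\mathbf 1+\frac12\mathscr K\subset[\frac12,\frac32]^{m+1}$, put

$$[p]=\sup\{|p(w)|:w\in\mathbf 1+\tfrac12\mathscr K\}.$$

For $B\ge1$, call a vector $\mathbf a$ of nonnegative integers *$B$-rich* if $V(h)\le B(1+V_{\mathbf a}(h))$ whenever $|h|\le1$.

LEMMA 2. *If $\mathbf a$ is $B$-rich and $p$ is a homogeneous polynomial of degree $k$, then*

$$\|F^{\mathbf a}p(F)\|_1\le C(m,k,B)\,[p].$$

PROOF. We may suppose $k\ge1$. Put $b_i=\lfloor a_i/k\rfloor$ and $B_1=\{B(1+k(m+1))\}^{1/2}$. We first show that every linear form $\ell$ satisfies

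$$\|F^{\mathbf b}\ell(F)\|_1\le B_1\max_{\mathscr K}|\ell|.\tag5$$

The left side is the supremum of the integrals of symmetric functions $f$ with $|f|\le1$. Such an integral equals $\ell(x(h))$, where $h(y)=\int f(\cdot,y)\,dF^{\mathbf b}$. Clearly $|h|\le1$.

Fix $i$ and evaluate $f$ at independent variables, $b_j$ of law $F_j$ for each $j\ne i$ and $b_i+1$ of law $F_i$. By symmetry, the conditional expectation of $f$ given any one of the last $b_i+1$ variables is $h$ of that variable. These projections are orthogonal after centering, so Bessel's inequality gives $(b_i+1)\operatorname{Var}_ih\le1$. Since $a_i\le k(b_i+1)$, we get $V_{\mathbf a}(h)\le k(m+1)$. Hence $h/B_1\in\mathscr H$, which proves (5).

Next we choose an Auerbach basis. Let $S$ be the linear span of $\mathscr K$, let $r=\dim S$, and take $v_1,\dots,v_r\in\mathscr K$ whose determinant in $S$ has maximal absolute value. By Cramer's rule the coordinate forms $\ell_1,\dots,\ell_r$ of this basis are bounded by 1 on $\mathscr K$. Extend them linearly to $\mathbb R^{m+1}$. Every bounded $h$ has a positive multiple in $\mathscr H$, so $x(h)\in S$. It follows that $F_i=\sum_jv_{ji}\ell_j(F)$ as measures, and hence

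$$p(F)=q(\ell_1(F),\dots,\ell_r(F)),\qquad q(y)=p\Big(\sum y_jv_j\Big).$$

We have $|q|\le[p]$ on the set $\sum_j|y_j-\ell_j(\mathbf 1)|\le\frac12$, whose center lies in $[-1,1]^r$. By equivalence of norms on polynomials of degree at most $k$, the absolute values of the coefficients of $q$ sum to at most $C(m,k)[p]$.

Finally, $\mathbf a\ge k\mathbf b$, so each of the $k$ linear factors in a monomial of $q$ can be given its own copy of $F^{\mathbf b}$. By (1) and (5), $\|F^{\mathbf a}\ell_{j_1}(F)\cdots\ell_{j_k}(F)\|_1\le B_1^k$. Summing over monomials proves the lemma. ∎

**4. Arbitrary differences in multiplicities.** With the supremum taken over all real measurable $h$, let

$$\omega=\sup_h\Big|\prod_j(F_je^{\mathrm ih})^{N_j}-\prod_j(F_je^{\mathrm ih})^{N_j'}\Big|.$$

THEOREM 1. *For each $m\ge1$ there are positive finite constants $c_m,C_m$ such that, for all probability measures $F_0,\dots,F_m$ and all nonnegative integer vectors $\mathbf N,\mathbf N'$ with the same sum,*

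$$c_m(1\wedge\varepsilon)\le\omega\le2\|\tau^*\|\le C_m(1\wedge\varepsilon).\tag6$$

PROOF. The plan is as follows. Lemma 3 shows that, for small $\varepsilon$, the smoothing of Lemma 2 is available along the whole segment from $\mathbf N$ to $\mathbf N'$. Lemma 4 matches the factors removed with the factors added, so that the $m$th powers of their distances sum to $O(\varepsilon)$. Lemma 5 obtains the upper bound by moving all matched pairs simultaneously, which preserves the cancellation among them. Fractional multiplicities are represented there by truncated binomial series, and Lemma 4 pays for the truncation. Lemma 6 obtains the lower bound by analytic continuation.

LEMMA 3. *There is $\varepsilon_0=\varepsilon_0(m)\in(0,1]$ such that, if $\varepsilon\le\varepsilon_0$, $0\le t\le1$ and $|h|\le1$, then $V(h)\le1\vee4V_{\mathbf N+t\delta}(h)$.*

PROOF. If $g\in\mathscr H$, then $g^2/2\in\mathscr H$ by (2). Thus (3) gives

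$$|V_\delta(g)|=|T_1(x(g^2))-T_2(x(g))|\le C\varepsilon\le\tfrac12$$

for a suitable $\varepsilon_0$. If $V(h)>1$, take $g=h/V(h)^{1/2}\in\mathscr H$. Then $V_{\mathbf N+t\delta}(g)=\frac12V(g)+(t-\frac12)V_\delta(g)\ge\frac14$, as required. ∎

Let $\rho_{ij}=\max_{\mathscr K}|x_i-x_j|$. The next lemma is a comparison between moments and transportation of a kind known for finite mixtures; see Wu and Yang (2020) and, for the reduction to one dimension, Doss, Wu, Yang and Zhou (2023). We prove the version needed here.

LEMMA 4. *There are nonnegative integers $\gamma_{ij}$ with $\sum_j\gamma_{ij}=\delta_i^-$, $\sum_i\gamma_{ij}=\delta_j^+$ and*

$$\gamma_{ij}\rho_{ij}^m\le C\varepsilon\quad\text{for all }i,j.\tag7$$

PROOF. For each of the $J=\binom{m+1}2$ pairs of indices choose a point of $\mathscr K$ attaining $\rho_{ij}$. Multiply these points by independent variables uniform on $[-1,1]$, and let $x\in\mathscr K$ be the average of the results. If $\rho_{ij}>0$, then, given the multipliers of the other pairs, $x_i-x_j$ is uniform on an interval of length $2\rho_{ij}/J$. So the event $|x_i-x_j|<\rho_{ij}/(2J^2)$ has probability at most $1/(2J)$. We can therefore fix $x\in\mathscr K$ with $|x_i-x_j|\ge\rho_{ij}/(2J^2)$ for all pairs.

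List each index $i$ exactly $\delta_i^-$ times, in nondecreasing order of $x_i$. Form a second list in the same way from $\delta^+$. Match the two lists term by term, and let $\gamma_{ij}$ count the matches of $i$ in the first with $j$ in the second.

Suppose $\gamma_{ij}\rho_{ij}>0$. Between $x_i$ and $x_j$ there is an open interval $I$ of length $g\ge|x_i-x_j|/m$ containing no coordinate of $x$. In each list the entries to the left of $I$ form an initial segment. The number of matches separated by $I$ is thus the absolute difference of the lengths of these segments. Consequently

$$\gamma_{ij}\le\Big|\sum_l\delta_l\varphi(x_l)\Big|$$

for any $\varphi$ equal to 1 on the left of $I$ and to 0 on its right. Rescaling a fixed smooth step, and using $g\le2$, we can arrange $|\varphi^{(k)}|\le Cg^{-m}$ for $1\le k\le m$. Now (3) gives (7). ∎

LEMMA 5. *If $\varepsilon\le\varepsilon_0$, then $\|\tau^*\|_1\le C\varepsilon$.*

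PROOF. Let $e=(i,j)$ run over the pairs with $\gamma_e\ge1$, and put $u_e=w_j/w_i-1$. On $\mathbf 1+\frac12\mathscr K$ we have $\frac13\le1+u_e\le3$ and $|u_e|\le\rho_e\le2$. Thus (7) yields

$$[u_e]\le C\varepsilon^{1/m},\qquad\sum_e\gamma_e[u_e]^{m+1}\le C\varepsilon.\tag8$$

We use the Taylor polynomials

$$\lambda(u)=\sum_{k=1}^m\frac{(-1)^{k-1}u^k}k,\qquad\eta(u)=\sum_{k=0}^m\frac{u^k}{k!},\qquad b_s(u)=\sum_{k=0}^m\binom sku^k.$$

Since $\partial_s(1+u)^s=(1+u)^s\log(1+u)$, the polynomial $r_s(u)=\partial_sb_s(u)-\lambda(u)b_s(u)$ is divisible by $u^{m+1}$. Hence

$$|r_s(u)|\le C|u|^{m+1}\qquad(0\le s\le1,\ |u|\le2).\tag9$$

A bounded number of factors will be set aside to clear denominators. Let $L=m^2+m$, $\alpha_e=\gamma_e\wedge L$ and $\beta_e=\gamma_e-\alpha_e$, and define

$$A=\prod_{e=(i,j)}w_i^{\alpha_e},\qquad A'=\prod_{e=(i,j)}w_j^{\alpha_e},\qquad\psi=\sum_e\beta_e\lambda(u_e).$$

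By (3) with $\varphi(v)=\log(1+v/2)$, we have $[\sum\delta_i\log w_i]\le C\varepsilon$. Moreover,

$$\sum_i\delta_i\log w_i=\log(A'/A)+\sum_e\beta_e\log(1+u_e),\qquad\log(A'/A)=\sum_e\alpha_e\log(1+u_e).$$

Taylor's theorem, (8) and $\alpha_e\le L$ therefore give

$$[\psi+\log(A'/A)]\le C\varepsilon,\qquad[\psi]\le C\varepsilon^{1/m}.\tag{10}$$

For $0\le t\le1$ write $t\beta_e=n_e+s_e$ with $n_e=\lfloor t\beta_e\rfloor$. Define $\mathbf a(t)$, $R_t$ and $Q_t$ by

$$w^{\mathbf a(t)}=w^{\mathbf N\wedge\mathbf N'}\prod_{e=(i,j)}w_i^{\beta_e-n_e}w_j^{n_e},\qquad R_t=A\,\eta(-t\psi)\prod_eb_{s_e}(u_e),\qquad Q_t=w^{\mathbf a(t)}R_t.$$

We verify four properties of this path.

(i) *$R_t$ is a homogeneous polynomial of degree $\sum\alpha_e\le(m+1)^2L$.* Each $u_e$ is homogeneous of degree zero, so only the denominators need checking. Pairs with $\beta_e=0$ contribute none. Suppose $i$ is the first index of exactly $l\ge1$ pairs with $\beta_e>0$. The power of $w_i$ in the denominator is at most $m^2$ for $\eta(-t\psi)$ and at most $lm$ for $\prod b_{s_e}(u_e)$. But $A$ is divisible by $w_i^{lL}$, and $lL\ge m^2+lm$.

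(ii) *$\mathbf a(t)$ is $C$-rich.* Its entries are nonnegative integers. Each of $|n_e-t\gamma_e|$ and $|\beta_e-n_e-(1-t)\gamma_e|$ is at most $L+1$, so $|a_i(t)-N_i-t\delta_i|\le C$. For $|h|\le1$ it follows that $V_{\mathbf N+t\delta}(h)\le V_{\mathbf a(t)}(h)+C$, and Lemma 3 applies.

(iii) *The coefficients of $Q_t$ are continuous and piecewise smooth in $t$.* Where $n_e$ increases by one, $w^{\mathbf a(t)}$ gains the factor $w_j/w_i$. At the same point $b_1(u_e)=w_j/w_i$ is replaced by $b_0(u_e)=1$.

(iv) *Between the jumps of the $n_e$, $[\partial_tR_t]\le C\varepsilon$.* Using $\partial_sb_s=\lambda b_s+r_s$ and $\eta(u)-\eta'(u)=u^m/m!$, we find

$$\partial_tR_t=A\Big\{\frac{\psi(-t\psi)^m}{m!}\prod_eb_{s_e}(u_e)+\eta(-t\psi)\sum_e\beta_er_{s_e}(u_e)\prod_{e'\ne e}b_{s_{e'}}(u_{e'})\Big\}.$$

The factors $A$, $\eta(-t\psi)$ and $b_{s_e}(u_e)$ are bounded by $C$ on $\mathbf 1+\frac12\mathscr K$. The first term is thus controlled by (10) and $\varepsilon\le1$, and the second by (8) and (9).

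Between the jumps, $\partial_tR_t$ is a homogeneous polynomial of the degree given in (i). Lemma 2, with (ii) and (iv), gives $\|F^{\mathbf a(t)}(\partial_tR_t)(F)\|_1\le C\varepsilon$. By (iii) we may integrate over $t$. Since $Q_0=w^{\mathbf N}$, the result is

$$\|Q_1(F)-F^{\mathbf N}\|_1\le C\varepsilon.\tag{11}$$

At the other end, $Q_1-w^{\mathbf N'}=w^{\mathbf a(1)}(R_1-A')$, where $R_1=A\eta(-\psi)$. By (10),

$$[R_1-A']\le[A]\big([\eta(-\psi)-\exp(-\psi)]+[\exp(-\psi)-A'/A]\big)\le C\varepsilon.$$

Lemma 2 gives $\|Q_1(F)-F^{\mathbf N'}\|_1\le C\varepsilon$. Together with (11), this proves the lemma. ∎

Characteristic functions also supply the lower bound for unsymmetrized products in Smirnov (2026). To handle cancellation of higher order, we combine them with the two-constants theorem (Ransford (1995), Section 4.3), in the following form. There is an absolute $\kappa\in(0,1)$ such that, if $g$ is analytic near the half-disc $\{|\zeta|\le\frac13,\ \operatorname{Re}\zeta\ge0\}$, with $|g|\le a$ on its diameter and $|g|\le b$ on its arc, then $|g(\frac16)|\le a^\kappa b^{1-\kappa}$.

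LEMMA 6. *If $\omega\le\frac14$, then $\varepsilon\le C\omega$.*

PROOF. Let $h\in\mathscr H$ and $|\zeta|\le\frac13$. The function $v\mapsto e^{\zeta v}-1$ vanishes at 0 and has Lipschitz constant at most $e^{1/3}/3<\frac12$ on $[-1,1]$. By (2), the real and imaginary parts of $e^{\zeta h}-1$ lie in $\frac12\mathscr H$. Hence

$$g_h(\zeta)=\sum_j\delta_j\log F_je^{\zeta h}$$

is analytic near the disc $|\zeta|\le\frac13$, and (4) bounds it on that disc by $C\varepsilon$.

For real $|t|\le\frac13$, the inequality $\cos v\ge1-v^2/2$ gives $|F_je^{\mathrm ith}|^2\ge1-t^2\operatorname{Var}_jh$. Therefore

$$\prod_j|F_je^{\mathrm ith}|^{2N_j}\ge1-t^2V_{\mathbf N}(h)\ge\tfrac89,$$

and so $|\exp g_h(\mathrm it)-1|\le2\omega\le\frac12$. By continuity and $g_h(0)=0$, the value $g_h(\mathrm it)$ is the principal logarithm of its exponential. Thus $|g_h(\mathrm it)|\le4\omega$. The two-constants theorem now yields

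$$|g_h(\tfrac16)|\le C\theta\quad\text{for all }h\in\mathscr H,\qquad\theta=\omega^\kappa\varepsilon^{1-\kappa}.\tag{12}$$

If $h_0\in\mathscr H$ and $y$ is real with $|y|\le\frac17$, then $h=6\log(1+yh_0)$ lies in $\mathscr H$ by (2). Substituting it in (12) and passing to the closure, we get

$$\Big|\sum_j\delta_j\log(1+yx_j)\Big|\le C\theta\qquad(x\in\mathscr K,\ |y|\le\tfrac17).$$

The first $m$ derivatives of $v\mapsto\log(1+yv)-\lambda(yv)$ are bounded by $C|y|^{m+1}$ on $[-1,1]$. Hence, by (3), for $|y|\le y_0\le\frac17$,

$$\Big|\sum_{k=1}^m\frac{(-1)^{k-1}}kT_k(x)y^k\Big|\le C(\theta+\varepsilon y_0^{m+1}).$$

Bounding the coefficients of this polynomial by its supremum on $[-y_0,y_0]$, and then maximizing over $x$, gives $\varepsilon\le C(\theta y_0^{-m}+\varepsilon y_0)$. Here $C$ does not depend on $y_0$. Choose $y_0=y_0(m)>0$ with $Cy_0\le\frac12$. Then $\varepsilon\le C\omega^\kappa\varepsilon^{1-\kappa}$, which implies the assertion. ∎

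COMPLETION OF PROOF OF THEOREM 1. The difference in the definition of $\omega$ is the $\tau$-integral of $\exp\{\mathrm i\sum_{l=1}^Nh(y_l)\}$. This function is symmetric and has modulus one, so $\omega\le\|\tau^*\|_1=2\|\tau^*\|$. The last inequality in (6) follows from Lemma 5 if $\varepsilon\le\varepsilon_0$, and from $\|\tau^*\|\le1$ otherwise. The first follows from Lemma 6 if $\omega\le\frac14$, and holds with any $c_m\le\frac14$ otherwise. ∎

REMARK. The supremum defining $\varepsilon$ reduces to one over at most $m+1$ real parameters. Ignore indices with $N_i=N_i'=0$, and put $\mu=\sum(N_i+N_i')F_i$ and $f_i=dF_i/d\mu$. It suffices to use those members of $\mathscr H$ that are linear combinations of the $f_i$ truncated at $\pm1$.

To see this, let $\Psi(0)=0$ and let $\Psi'$ be truncation at $\pm1$. By scaling we need only consider $h\in\mathscr H$ with $\sup|h|<1$. As $\Psi(v)\ge|v|-\frac12$, the functional $\mu(\Psi(f)-hf)$ attains a minimum on the span of the $f_i$. At a minimizer $f$, the function $g=\Psi'(f)$ satisfies $F_ig=F_ih$ for each $i$. Also $(h-g)(f-g)\le0$, so $\mu(g(h-g))\ge\mu(f(h-g))=0$. Hence $\mu(g^2)\le\mu(h^2)$, and $V(g)\le V(h)$.

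EXAMPLE. Let $F_i$ be the Bernoulli law with parameter $p_i=(i+1)/(m+2)$, and let $\delta_i=(-1)^i\binom mi$. Take all $N_i$ equal to $M$, and let $M\to\infty$. Then $\sum\delta_ip_i^k=0$ for $k<m$, while $D=|\sum\delta_ip_i^m|>0$. Since $F_ih$ is affine in $p_i$, the sums $T_1,\dots,T_{m-1}$ vanish on $\mathscr K$. With $\sigma^2=M\sum p_i(1-p_i)$, we obtain

$$\varepsilon\sim D(2\sigma^2)^{-m/2}.$$

Thus $\|\tau^*\|$ has order $N^{-m/2}$, and the power $k=m$ cannot be omitted from $\varepsilon$.

Now take $h(v)=tv$ with $t=m^{1/2}/\sigma$. Then $\prod|F_je^{\mathrm ih}|^{N_j}\to e^{-m/2}$ and $|\sum\delta_j\log F_je^{\mathrm ih}|\sim Dt^m/m$. It follows from (6) that $C_m\ge m^{-1}(2m/e)^{m/2}$.

**5. Fixed families; best constants.** Write $d_{ij}=\|F_i-F_j\|$. Call the family *connected* if the graph joining $i$ to $j$ whenever $d_{ij}<1$ is connected.

THEOREM 2. *Fix a connected family $F_0,\dots,F_m$ and $\xi>0$. Then* (T 2) *holds for all $\mathbf N,\mathbf N'$ with $N_i+N_i'\ge\xi N$ for every $i$. The implied constants depend only on the family and on $\xi$.*

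PROOF. In this proof $C$ may depend on the family and on $\xi$. Put $\pi_k=\sup_{|h|\le1}|T_k(x(h))|$. As functions of $\delta\in\mathbb R^{m+1}$, both $\pi_k$ and $\|\sum\delta_iF_i^k\|$ are seminorms. By polarization they have the same null space, so they are equivalent. By Theorem 1 it therefore suffices to show that $\varepsilon\asymp\max_{k\le m}N^{-k/2}\pi_k$.

Every $h$ with $|h|\le(2N)^{-1/2}$ lies in $\mathscr H$, which gives $\varepsilon\ge(2N)^{-k/2}\pi_k$.

Conversely, let $h\in\mathscr H$ and $x=x(h)$. For $i\ne j$, integrate $(x_i-x_j)^2\le2(h-x_i)^2+2(h-x_j)^2$ against $F_i\wedge F_j$ to get

$$(1-d_{ij})(x_i-x_j)^2\le2/(\xi N).$$

By connectedness, $y=x-x_0\mathbf 1$ has coordinates bounded by $CN^{-1/2}$. It belongs to the finite-dimensional range of the linear map $g\mapsto x(g)$ on bounded functions. A fixed linear right inverse of that map gives $y=x(g)$ with $|g|\le CN^{-1/2}$. So $|T_l(y)|\le CN^{-l/2}\pi_l$ for $1\le l\le m$. The identity $T_k(x)=\sum_{l=1}^k\binom klx_0^{k-l}T_l(y)$ finishes the proof. ∎

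THEOREM 3. *If $\mathbf N\ne\mathbf N'$ and $d=\max\{d_{ij}:\delta_i<0<\delta_j\}<1$, then* (T 3) *holds, and $c^*$ is the least constant valid for all $m$. If moreover $\sum|\delta_i|=2$, the least constant is $\frac14$.*

PROOF. We reduce the problem to the following inequality for two independent variables.

LEMMA 7. *Let $U,U'$ be independent and nonnegative, with means 1 and finite second moments $a,b$. Then*

$$(\tfrac12E|U-U'|)^2\le c^*\log(ab).$$

PROOF. If $a,b\le2$, the Schwarz inequality and concavity of the logarithm bound the left side by

$$\frac{a+b-2}4\le\frac{\log(ab)}{4\log2}\le c^*\log(ab).$$

Otherwise we may suppose $a\ge2$. Since $\frac12E|U-U'|=1-E(U\wedge U')$, the definition of $c^*$ shows that it is enough to prove

$$E(U\wedge U')\ge1/(ab).\tag{13}$$

We use the bound of Scarf (1958): $E(U\wedge v)\ge g(v)$ for $v\ge0$, where

$$g(v)=\frac va\quad\Big(v\le\frac a2\Big),\qquad g(v)=\frac{1+v-(a-2v+v^2)^{1/2}}2\quad\Big(v\ge\frac a2\Big).$$

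Its first case follows from $u\wedge v\ge v(2u/a-u^2/a^2)$ for $u\ge0$, and its second from the Schwarz inequality.

If $b\ge2$, apply this bound with $v=1$ to each variable. Then $U\wedge U'\ge(U\wedge1)(U'\wedge1)$ gives (13).

If $b<2$, observe that $g$ is continuously differentiable and that, for $v>a/2$,

$$-g''(v)=\frac{a-1}{2(a-2v+v^2)^{3/2}}\le\frac{4(a-1)}{a^3}\le\frac1a.$$

Taylor expansion at 1 gives

$$E(U\wedge U')\ge Eg(U')\ge\frac1a-\frac{b-1}{2a}\ge\frac1{ab},$$

because $b(3-b)\ge2$ on $[1,2]$. ∎

COMPLETION OF PROOF OF THEOREM 3. If $d=0$ then $\tau^*=0$, so let $d>0$. Form $\sum\delta_i^+$ blocks, each labelled by a pair $(i,j)$ with $\delta_i<0<\delta_j$, so that every index $l$ appears in $|\delta_l|$ labels. For $\delta_l\ne0$ put $r_l=\lceil\Lambda_l/|\delta_l|\rceil$. Since $|\delta_l|(r_l-1)\le N_l\wedge N_l'$, there is a common product $P$ of probability factors with

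$$F^{\mathbf N}=P\prod_{\rm blocks}F_i^{r_i}F_j^{r_j-1},\qquad F^{\mathbf N'}=P\prod_{\rm blocks}F_i^{r_i-1}F_j^{r_j}.\tag{14}$$

Within a block we extract a common component and count its occurrences. This device is familiar from Balle, Bell, Gascón and Nissim (2019) and Feldman, McMillan and Talwar (2021). The resulting weights are those in formula (39) of Hannan and Huang (1972).

With $G=(F_i\wedge F_j)/(1-d_{ij})$, write $F_i=(1-d)G+dG_i$ and $F_j=(1-d)G+dG_j$, where $G_i,G_j$ are probability measures. Let $X,Y$ be independent binomial variables with $r_i,r_j$ trials and success probability $1-d$. Put

$$\Gamma=G_i^{r_i-X}G_j^{r_j-Y}G^{X+Y-1},$$

taking $\Gamma=G^{r_i+r_j-1}$ when $X=Y=0$. The binomial theorem gives

$$F_i^{r_i}F_j^{r_j-1}=E\Big(\frac Y{EY}\Gamma\Big),\qquad F_i^{r_i-1}F_j^{r_j}=E\Big(\frac X{EX}\Gamma\Big).$$

Do this independently in all blocks, and let $U=\prod(Y/EY)$ and $U'=\prod(X/EX)$. By (14), $\tau^*=E\{(U-U')P\prod\Gamma\}$. Hence $\|\tau^*\|\le\frac12E|U-U'|$. Since $E(X/EX)^2=1+d/((1-d)r_i)$, and likewise for $Y$,

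$$\log(EU^2\,EU'^2)\le\frac d{1-d}\sum_{\delta_l\ne0}\frac{|\delta_l|}{r_l}\le\frac d{1-d}\sum_l\frac{\delta_l^2}{\Lambda_l}.$$

Lemma 7 now proves (T 3). If $\sum|\delta_l|=2$, there is only one block, and the Schwarz inequality gives

$$\|\tau^*\|^2\le\tfrac14E(U-U')^2=\frac d{4(1-d)}\Big(\frac1{\Lambda_i}+\frac1{\Lambda_j}\Big).$$

For sharpness, let $F_0$ be concentrated at 0. For $1\le i\le m$, let $F_i$ give mass $1-d$ to 0 and mass $d$ to $i$. Take $\mathbf N=(M,1,\dots,1)$ and $\mathbf N'=(M+m,0,\dots,0)$. Then $\|\tau^*\|=1-(1-d)^m$, and $\sum\delta_i^2/\Lambda_i\to m$ as $M\to\infty$. Any valid constant is therefore at least

$$\frac{(1-d)\{1-(1-d)^m\}^2}{md}.$$

This equals $\frac14$ for $m=1$ and $d=\frac12$. For $d=y/m$ it tends to $(1-e^{-y})^2/y$ as $m\to\infty$. Thus neither constant can be lowered. ∎
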